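# What the graph Helmholtzian learns: an exact learning curve for edge flows & the recovery of vector fields from trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted graph Helmholtzian $L$ is used to predict a flow on all edges of a simplicial complex from its values on a few. We determine what this method returns. If each edge is labeled with probability $p$, the test error of every flow $y$ is given, up to a small relative error, by $\|L(p+(1-p)L)^{-1}y\|^2$. This holds on any complex with enough triangles per edge. On point clouds it holds as soon as the number of labels is a positive power of the sample size. The underlying theorem allows dependent labels, and we apply it to the reconstruction of a vector field $\zeta$ from its own trajectories. On a complex of radius $\delta$ over $n$ points of a $d$-manifold, order $n^2\delta^{d+3}$ trajectories are necessary. Throughout a polynomial window above this threshold the estimate converges, but in general not to $\zeta$. An incompressible flow on a surface is recovered if and only if it solves the stationary Euler vorticity equation. One extra labeled edge per observation restores consistency.

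## 1 Motivation

In this paper we develop the statistical theory of edge flow learning with the graph Helmholtzian. Chen, Wu, Meilă and Kevrekidis [CWMK] built this operator from point cloud data and used it for two prediction tasks. In the first, a flow is predicted from randomly chosen edges. In the second, an ocean current is reconstructed from buoy trajectories. Their analysis concerns the operator, and the evidence for both predictions is experimental.

Consistency of the operator does not settle either task. Exact interpolation creates a spike at each label, and no maximum principle controls these spikes. Moreover, trajectories label only edges that are nearly tangent to the unknown field.

We show that:

(i) interpolating random labels is equivalent to *smoothing the complete flow*, with the odds of being labeled as fidelity weights (Theorem 1);

(ii) the whole learning curve is therefore an explicit function of $L$, on general complexes and on point clouds (Corollary 2, Theorem 3);

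(iii) the estimate from trajectories converges to the field of least Hodge energy that has the correct component along the streamlines (Theorem 4);

(iv) this field is the true one only under a differential condition, which for incompressible surface flows is the steady Euler equation (Corollary 6).

Sections 2 and 3 set up the problem, and Section 4 states the results. Sections 5 and 6 discuss earlier work and applications. Complete proofs are in the Supplement, whose items carry the prefix S.

## 2 Background: the weighted Helmholtzian

**Weighted complexes.** Let $(V,E,T)$ be a finite 2-complex in which every vertex and edge lies in a triangle, and let $N=|E|$. Positive triangle weights $w_t$ induce the weights $w_e=\sum_{t\supset e}w_t$ and $w_x=\sum_{e\ni x}w_e$. A cochain is an alternating function on oriented simplices, equal to zero on degenerate ones. Cochains carry the norm $\|f\|^2=\sum_\sigma w_\sigma f(\sigma)^2$. For an operator $B\ge0$ we write $\|f\|_B^2=\langle f,Bf\rangle$.

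**The Helmholtzian.** Put $d_0f(x,y)=f(y)-f(x)$ and $d_1\omega(x,y,z)=\omega(x,y)+\omega(y,z)+\omega(z,x)$. For a fixed $a>0$, let
$$L=a\,d_0d_0^*+d_1^*d_1,\qquad H=I-L .$$
The operator $\mathcal L_1$ of [CWMK] is the case $a=1/4$. By Cauchy–Schwarz, $0\le L\le\Lambda:=\max(3,2a)$. Since the edge weights are sums of triangle weights, $d_1^*d_1$ has unit diagonal. Hence $H$ has small entries when the weight of each edge is spread over many triangles.

**Vector fields.** On a closed submanifold $\mathcal M$ of Euclidean space we identify vector fields with 1-forms and write $\mathsf d$ for the exterior derivative. The cochain $R\zeta$ is the integral of $\zeta$ along each edge, after nearest point projection of the edge to $\mathcal M$.

## 3 Problem formulation and main algorithm

Given the values of a flow $y$ on $S\subset E$, the estimator is
$$\hat\omega=\operatorname{argmin}\{\langle\omega,L\omega\rangle:\ \omega=y\text{ on }S\}.\tag{1}$$
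In the variable $W_1^{1/2}\omega$, this is the hard-constraint form of the regression in [CWMK], without the kernel term.

> **Algorithm 1: Helmholtzian interpolation**
>
> **Input:** point cloud $X$, radius $\delta$, bandwidth $\varepsilon$, labels on $S$.
> 1. Build the Vietoris–Rips 2-complex of $X$ at radius $\delta$.
> 2. Set $w_{xyz}\propto\exp(-(|x-y|^2+|y-z|^2+|z-x|^2)/\varepsilon^2)$ and form $L$.
> 3. Return the solution of (1).

**The continuum energy.** Suppose $\mathcal M$ has dimension $d$ and $\delta^2/\varepsilon^2\to\theta\in[0,\infty)$. Let $\kappa(r)=e^{-\theta r^2}1_{r\le1}$, and let $W(u,v)=c_\theta\,\kappa(|u|)\kappa(|v|)\kappa(|u-v|)$ on $\mathbb R^d\times\mathbb R^d$. Put
$$m_0=\iint W,\qquad m_1=\tfrac12\iint Wu_1^2,\qquad m_2=\tfrac1{24}\iint W(u_1v_2-u_2v_1)^2,$$
with $c_\theta$ chosen so that $m_1=1$. The limiting energy is
$$\mathcal E(u)=\frac a{m_0}\int(\operatorname{div}u)^2+m_2\int|\mathsf du|^2=\int\langle u,\mathcal Au\rangle,\qquad \mathcal A=\frac a{m_0}\Delta_1^{\rm down}+m_2\Delta_1^{\rm up}.$$

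Write $K=n\delta^d$, where $n=|X|$. We take the constant in step 2 to be $c_\theta/(nK^2\delta^2)$, which does not affect $L$. We write $\omega_n\to u$ if $\|\omega_n-R\varphi\|\to\|u-\varphi\|_{L^2}$ for every smooth field $\varphi$.

**Labels from trajectories.** Let $\Phi_s$ be the flow of $\zeta$, and fix a duration $\tau>0$. Draw $k$ independent uniform starting points $o$, and discard those with $|\zeta(o)|<1/\log n$. Record the positions $\Phi_{j\delta}(o)$ for $0\le j\le\tau/\delta$, and replace each by its nearest point of $X$. The set $S$ consists of the edges joining consecutive positions.

## 4 Consistency results for Helmholtzian interpolation

**Interpolation is smoothing.** Our first result needs no geometry. Let $S=S_1\cup\dots\cup S_k$, where the *batches* $S_i$ are independent random subsets of $E$. Suppose $p_e=\mathbb P(e\in S)<1$ for all $e$. Put $\Pi=\operatorname{diag}(p_e)$ and $P=\operatorname{diag}(1_S)$, and assume that $A=L+\Pi$ is invertible.

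Define the smoothed flow and its rescaled residual by
$$\bar\omega=\operatorname*{argmin}_\omega\ \langle\omega,L\omega\rangle+\sum_e\frac{p_e}{1-p_e}\,w_e(\omega_e-y_e)^2,\qquad g=(I-\Pi)^{-1}(y-\bar\omega).\tag{2}$$
Both are deterministic. The *leverage* $\eta$ is the least constant such that
$$\sum_{e\in S_i}w_e(Hf)_e^2\le\eta\,\|f\|_A^2\tag{3}$$
for every cochain $f$ and every possible value of every batch.

**Theorem 1.** *Let $\omega^\sharp$ equal $y$ on $S$ and $y-g$ off $S$. There is an event $\Omega$, not depending on $y$ and of probability at least $1-Ne^{-1/(8\eta)}$, on which (1) has a unique solution. For every $y$,*
$$\mathbb E\big[1_\Omega\|\hat\omega-\omega^\sharp\|_A^2\big]\le(30\Lambda)^2\,\eta\,\|g\|_\Pi^2 .$$

*Sketch of proof.* The cochain $\omega^\sharp$ already contains the spikes. It solves the equation for $\hat\omega$ up to a centered residual, whose variance is controlled by (3). A matrix martingale shows that the equation is stable. See Supplement A. ∎

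The proof uses only that $L$ is self-adjoint and $0\le L\le\Lambda$. It therefore applies to Laplacians of every degree.

**Corollary 2 (Learning curve).** *Label the edges independently with probability $p\in(0,1)$, and suppose $\eta\le1/(16\log N)$. Then for every flow $y$,*
$$\mathbb E\Big[1_\Omega\sum_{e\notin S}w_e(\hat\omega_e-y_e)^2\Big]=\big(1-p+O(\sqrt\eta)\big)\,\big\|L\big(p+(1-p)L\big)^{-1}y\big\|^2,\tag{4}$$
*with an implied constant depending only on $a$. If $w_t\le w_e/K_0$ whenever $e\subset t$, then $\eta\le(4+8a^2)/(pK_0)$.*

The error in (4) is relative, so the formula stays accurate when the test error is very small.

**Point clouds with few labels.** The bound on $\eta$ in Corollary 2 requires every edge to have many labeled neighbors. On a manifold far less is needed.

**Assumption 1.** $X$ consists of $n$ independent uniform points on a smooth closed connected submanifold $\mathcal M$ of volume 1 and dimension $d\ge2$. Further, $\delta\to0$, $\delta^2/\varepsilon^2\to\theta$ and $K/\log n\to\infty$. If $d=2$, then $K\ge n^{c}$ for some $c>0$.

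The statements below hold for almost every sequence of point clouds. Probabilities refer to the labels.

**Theorem 3.** *Under Assumption 1, label the edges independently with probability $p\in(0,1)$, where $pN\ge n^{c_1}$ for some $c_1>0$. Then $\eta\le C/K+n^{-c_1/2}$ for large $n$. In particular (4) holds with $\eta\to0$.*

*Sketch of proof.* At every scale between $\delta$ and 1, a cochain of small energy is close to a harmonic field. Iterating this fact shows that the cochain cannot concentrate near one edge. See Supplements B and C. ∎

**The inverse problem.** Let $h=(\log n/n)^{1/d}$, which bounds the order of the distance to the nearest sample point. Call an edge *usable* if a trajectory can label it.

**Assumption 2.** The field $\zeta$ is smooth, has finitely many zeros, and satisfies $|\zeta|\le1/2$. No nonzero harmonic field is everywhere orthogonal to $\zeta$. On usable edges, $y_e=R\zeta(e)+O(h)$.

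The condition on harmonic fields is automatic if $\beta_1(\mathcal M)=0$. The labels may be exact. In the regime of part (b) below they may also be computed from positions alone, by giving a step from $x$ to $x'$ the value $|x'-x|^2/\delta$. Define
$$u_\zeta=\operatorname{argmin}\{\mathcal E(u):\ u\in H^1,\ \langle u,\zeta\rangle=|\zeta|^2\text{ a.e.}\}.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, with $\delta=n^{-\mu}$. Put $k_*=n^2\delta^{d+3}$.*

*(a) If $k/k_*\to0$, or if $\mu<1/(d+2)$ and $k$ is arbitrary, then*
$$\liminf\|\hat\omega-R\zeta\|\ge\operatorname{dist}_{L^2}(\zeta,\ker\Delta_1).$$

*(b) Suppose that*
$$\frac1{d+2}<\mu<\min\Big(\frac1d,\frac25\Big),\qquad k_*\ll k\ll\frac{\min(n\delta,\ k_*K^{2/d})}{\log^2n}.$$
*Then $\hat\omega\to u_\zeta$ in probability.*

*(c) In the setting of (b), let $y=R\zeta$, and at each recorded position also label one uniformly random incident edge. Then $\hat\omega\to\zeta$ in probability.*

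The two ends of the window in (b) differ by a power of $n$.

*Sketch of proof.* Each trajectory is one batch. Summing the estimate behind Theorem 3 along a curve bounds $\eta$. The fidelity term in (2) then enforces only the component along $\zeta$. See Supplement D. ∎

## 5 Related works and discussion

**Consistency of Hodge Laplacians.** After [CWMK], Lerch, Wahl and Zamolodtchikov [LWZ] bounded the error of empirical Dirichlet forms. Lee and Maggs [LM] proved convergence of inner products, codifferential energies and harmonic representatives on sampled Vietoris–Rips complexes. Lê [Lê] proved spectral convergence for an operator built from estimated tangent spaces. These results concern the operators rather than learning from labels.

**Laplacian learning on vertices.** The vertex version of (1) is due to [ZGL]. Calder, Slepčev and Thorpe [CST] found its threshold $p\asymp\delta^2$, which is the model for Corollary 5. Their consistency proofs use random walks and the maximum principle, and they require $pK\gg\log n$. Theorem 3 allows $pK\to0$, and (4) is an asymptotic equality for arbitrary signals.

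**Edge flow learning.** Flow interpolation was studied in [JSSB] and flow smoothing in [SS]. Theorem 1 connects the two. For uniform labels, $\bar\omega=(I+\alpha L)^{-1}y$ with $\alpha=(1-p)/p$, which is the smoother used in [CWMK].

**Sampling as regularization.** Identities in expectation between sampling and ridge regularization are known for random spanning forests [PABT] and determinantal designs [DLM]. A continuum relative is the effective potential created by small holes [CM]. Theorem 1 gives concentration, for independent batches of any shape.

**Techniques.** We compare point clouds with the manifold by transport maps, as in [GS, CG]. Lemma S2 discretizes the averaged cone construction of [IL], and Lemma S3 is a div–curl argument [Mu]. Lemma S5 follows the compactness method of [AL].

## 6 Applications

**How many random edges are needed.**

**Corollary 5.** *In the setting of Theorem 3, let $y=R\zeta$ with $\zeta$ smooth and not harmonic. Then $\hat\omega\to\zeta$ in probability if and only if $p/\delta^2\to\infty$. The error $\|\hat\omega-R\zeta\|$ is $O_{\mathbb P}\big(\delta/\sqrt p+\sqrt{\log n/K}\big)$.*

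No choice of $o(N\delta^2)$ edges gives consistency (Lemma S7). Active selection of edges therefore cannot improve the order of this threshold.

**Which flows are recovered from trajectories.**

**Corollary 6.** *In the setting of Theorem 4(b), $\hat\omega\to\zeta$ if and only if $\mathcal A\zeta\wedge\zeta=0$. If $\mathcal M$ is an oriented surface and $\operatorname{div}\zeta=0$, this condition is*
$$\zeta\cdot\nabla\varpi=0,\qquad\varpi=\star\mathsf d\zeta,$$
*the stationary Euler equation in vorticity form.*

*Proof.* We have $u_\zeta=\zeta$ exactly when $\int\langle\mathcal A\zeta,v\rangle=0$ for all $v\in H^1$ pointwise orthogonal to $\zeta$. This says that $\mathcal A\zeta$ is parallel to $\zeta$ away from the zeros. For an incompressible field on a surface, $\mathcal A\zeta=\pm m_2\star\mathsf d\varpi$, which is parallel to $\zeta$ exactly when $\nabla\varpi\perp\zeta$. ∎

For incompressible fields the criterion does not involve $a$, so reweighting the up and down Laplacians cannot remove the bias. On a round sphere, for small $c\ne0$, the flow with stream function proportional to $x_3+cx_3^2$ is recovered. The flow with stream function proportional to $x_3+cx_1x_2$ is not.

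**Choosing the radius.** The usual condition for pointwise consistency of graph Laplacians is $n\delta^{d+2}\gg\log n$. Theorem 4(a) shows that power-law radii in this range are too large for the inverse problem, however many trajectories are observed.

## 7 Conclusion

We have (i) identified Helmholtzian interpolation with an explicit smoother, (ii) computed its learning curve, and (iii) found what it reconstructs from trajectories. Our trajectory labels measure the flow along each step, and we have not analyzed the crossing counts used in [CWMK]. Theorem 4 also leaves open the range above its window, where edges are labeled repeatedly or the rounding of positions begins to reveal transverse components.

# Supplementary Material

## A Proofs for general complexes

### A.1 Proof of Theorem 1

**Stability.** Let $P_i$ be the coordinate projection onto $S_i\setminus\bigcup_{j<i}S_j$, so that $\sum_iP_i=P$. Put
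$$X_i=\eta^{-1}A^{-1/2}HP_iHA^{-1/2},\qquad Y_i=\mathbb E[X_i\mid S_1,\dots,S_{i-1}].$$
By (3), $0\le X_i\le I$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb E[e^{-X_i}\mid S_1,\dots,S_{i-1}]\le-Y_i/2$.

For self-adjoint matrices $B$ (fixed) and $Z$ (random), $\mathbb E\operatorname{tr}e^{B+Z}\le\operatorname{tr}e^{B+\log\mathbb Ee^Z}$ [Tr, Corollary 3.3]. Applying this successively gives $\mathbb E\operatorname{tr}\exp\sum_i(Y_i/2-X_i)\le N$. By Markov's inequality, the event
$$\Omega=\Big\{\sum_i(Y_i/2-X_i)\le\tfrac1{8\eta}I\Big\}$$
has the stated probability.

The conditional means of the $P_i$ sum to at least $\Pi-P$. Indeed, the diagonal entry at $e\notin S$ is $\sum_i\mathbb P(e\in S_i)\ge p_e$, and the other entries are nonnegative. Hence on $\Omega$,
$$H\Pi H\le3HPH+\tfrac14A .$$
Using $f=Hf+Lf$ twice, together with $\|Lf\|^2\le\Lambda\|f\|_L^2$, we get
$$\|f\|_\Pi^2\le2\|Hf\|_\Pi^2+2\Lambda\|f\|_L^2\le12\|f\|_P^2+14\Lambda\|f\|_L^2+\tfrac12\|f\|_A^2 .$$
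Therefore
$$A\le30\Lambda\,(L+P)\quad\text{on }\Omega.\tag{S1}$$
In particular the solution of (1) is unique.

**The residual.** The optimality condition for (2) is $L\bar\omega=\Pi g$. Put $\xi=(P-\Pi)g$. Then $\omega^\sharp=\bar\omega+\xi$, and so $L\omega^\sharp=Pg-H\xi$.

The difference $v=\hat\omega-\omega^\sharp$ vanishes on $S$, while $L\hat\omega$ vanishes off $S$. Thus $\|v\|_{L+P}^2=\langle v,H\xi\rangle$. By (S1), on $\Omega$,
$$\|v\|_A\le30\Lambda\,\|A^{-1/2}H\xi\| .$$

**Its variance.** We have $A^{-1/2}H\xi=F-\mathbb EF$, where $F=A^{-1/2}HPg$. Let $U_i$ be the set of edges that lie in $S_i$ and in no other batch. Deleting batch $i$ changes $F$ by $A^{-1/2}H(1_{U_i}g)$. By the adjoint form of (3), this has squared norm at most $\eta\|1_{U_i}g\|^2$. The sets $U_i$ are disjoint subsets of $S$, so the Efron–Stein inequality gives
$$\mathbb E\|F-\mathbb EF\|^2\le\eta\,\mathbb E\|Pg\|^2=\eta\|g\|_\Pi^2 .\qquad∎$$

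### A.2 Proof of Corollary 2

Use one batch per edge. Then $g=L(p+(1-p)L)^{-1}y$. Since $A\ge p$, Theorem 1 gives $\mathbb E[1_\Omega\|v\|^2]\le C\eta\|g\|^2$. Moreover,
$$\hat\omega-y=v-(I-P)g,\qquad\mathbb E\|(I-P)g\|^2=(1-p)\|g\|^2,\qquad \mathbb P(\Omega^c)\le e^{-1/(16\eta)}\le16\eta .$$
Expanding the square proves (4).

For the last claim, Cauchy–Schwarz gives $\eta\le\max_e\|H1_e\|^2/(pw_e)$. The up part satisfies
$$\|(I-d_1^*d_1)1_e\|^2=\sum_{t\supset e}\ \sum_{e'\subset t,\ e'\ne e}\frac{w_t^2}{w_{e'}}\le\frac{2w_e}{K_0}.$$
If $e=xy$, then $w_x\ge\sum_{z:\,xyz\in T}w_{xz}\ge K_0w_e$, and likewise for $y$. Hence
$$\|d_0d_0^*1_e\|^2\le2w_e^2(w_x^{-1}+w_y^{-1})\le4w_e/K_0 .$$
These two bounds give the claim. ∎

## B The continuum limit of the energy

### B.1 Conventions

Choose $r_n=o(\delta)$ with $nr_n^d/\log n\to\infty$. Partition $\mathcal M$ into sets of diameter $O(r_n)$ and volume $\asymp r_n^d$. By Chernoff's bound, each set contains $1+o(1)$ times its expected number of points, uniformly and almost surely. Dividing each set equally among its points gives a map $\pi:\mathcal M\to X$ with
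$$|\pi q-q|=o(\delta),\qquad\operatorname{vol}\pi^{-1}(x)=(1+o(1))/n.\tag{S2}$$
Consequently balls of radius $\asymp\delta$ contain $\asymp K$ points, and with $Z=nK^2\delta^2$,
$$N\asymp nK,\qquad w_t\asymp1/Z,\qquad w_e\asymp K/Z,\qquad w_x\asymp K^2/Z.$$

Write $D=\delta^{-1}d_j$ on $j$-cochains, and put
$$\mathcal E_n(\omega)=\delta^{-2}\|\omega\|_L^2=a\|D^*\omega\|^2+\|D\omega\|^2 .$$
For a $j$-form $\varphi$, let $R\varphi$ be $\delta^{1-j}$ times its integral over each projected simplex. Stokes' theorem gives $DR=R\mathsf d$.

Give $j$-forms the inner product $m_j\int\langle\cdot,\cdot\rangle$, and let $\mathsf d^\dagger$ be the corresponding adjoint. On 1-forms, $\mathsf d^\dagger=-m_0^{-1}\operatorname{div}$. By (S2), $\langle R\varphi,R\psi\rangle$ is a Riemann sum, and rotation invariance of $W$ shows that it tends to $\langle\varphi,\psi\rangle$.

For a bounded sequence, write $f_n\rightharpoonup\alpha$ if $\langle f_n,R\varphi\rangle\to\langle\alpha,\varphi\rangle$ for all smooth $\varphi$. Bounded sequences have weakly convergent subsequences, and norms are weakly lower semicontinuous. The convergence defined in Section 3 is weak convergence together with convergence of norms, and we call it strong. The inner product of a weakly and a strongly convergent sequence converges.

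Lemmas S1–S3 are local and use only (S2). We apply them on geodesic balls of radius $r\gg\delta$, rescaled in normal coordinates to the unit ball $B_1$. Here $r$ is either small and fixed or tends to 0. Rescaling replaces $(n,\delta,D)$ by $(nr^d,\delta/r,rD)$ and preserves $K$ and (S2). The rescaled metric is within one percent of the Euclidean metric, and tends to it if $r\to0$.

### B.2 Three local lemmas

**Lemma S1.** *Let $j\in\{0,1\}$, and let $f_n\rightharpoonup\alpha$ be $j$-cochains. If $Df_n$ is bounded, then $Df_n\rightharpoonup\mathsf d\alpha$. If $j=1$ and $D^*f_n$ is bounded, then $D^*f_n\rightharpoonup\mathsf d^\dagger\alpha$.*

*Proof.* The second claim follows from $DR=R\mathsf d$. For the first, work in a chart and associate to an $i$-cochain $f$ the function
$$\tilde f(q;u_1,\dots,u_i)=\delta^{-1}f\big(\pi q,\pi(q+\delta u_1),\dots,\pi(q+\delta u_i)\big),$$
set to zero off the complex. Its $L^2$ norm is $O(\|f\|)$. Pass to weak $L^2$ limits $F$ and $G$ of $\tilde f_n$ and $\widetilde{Df_n}$.

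By (S2), the weak limit of a sequence of cochains is determined by the integrals of its limit function against $W\varphi_q(u_1,\dots,u_i)$, with $W$ computed in the metric at $q$. A limit function $\beta_q(u_1,\dots,u_i)/i!$ corresponds to the form $\beta$.

For $j=0$ and $|u|_q<1$, the function $\widetilde{Df_n}(q;u)$ is a difference quotient of $\tilde f_n$. Hence $G=\mathsf dF(u)$.

For $j=1$, suppose $u$, $v$ and $u-v$ have length less than 1. Then
$$\delta\,\widetilde{Df_n}(q;u,v)=\tilde f_n(q;u)+\tilde f_n(q+\delta u;v-u)-\tilde f_n(q;v).$$
Hence $F(q;u)+F(q;v-u)=F(q;v)$ almost everywhere. Differentiating in $v$ in the sense of distributions shows that $F(q;\cdot)$ is linear. So $F(q;u)=\alpha_q(u)$.

Next put $v'=u-v$. Circulation around a parallelogram gives
$$\widetilde{Df_n}(q;u,v)-\widetilde{Df_n}(q;u,v')=\frac{\tilde f_n(q+\delta v';v)-\tilde f_n(q;v)}\delta-\frac{\tilde f_n(q+\delta v;v')-\tilde f_n(q;v')}\delta .$$
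In the limit, $G(q;u,v)-G(q;u,v')=\mathsf d\alpha_q(u,v)$. The substitution $v\mapsto v'$ preserves $W$ and reverses the sign of $\varphi_q(u,v)$. Thus $G$ and $\mathsf d\alpha/2$ have the same integral against $W\varphi$. ∎

**Lemma S2 (Poincaré lemma).** *For every 1-cochain $\omega$ there is a 0-cochain $f$ with $\|\omega-Df\|_{B_{1/2}}\le C\|D\omega\|_{B_1}$.*

*Proof.* Tile the chart by cubes of diameter $\delta/20$. Independently choose a uniform sample point in each cube, and let $[q]$ be the point chosen in the cube of $q$. Choose also an independent uniform $o\in B_{1/2}$. Put $\ell=\lceil20/\delta\rceil$ and $q_i=q+(i/\ell)(o-q)$.

Let $-f(x)/\delta$ be the expected sum of $\omega$ along the path $x,[x_0],[x_1],\dots,[x_\ell]=[o]$. For an edge $xy$ in $B_{1/2}$ with midpoint $m$, the value $(\omega-Df)(x,y)$ is then the expected circulation around a loop. This loop is filled by:

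- the triangles $(x,y,[m])$, $(x,[x],[m])$ and $(y,[y],[m])$;
- a strip of $2\ell$ triangles between the paths $[x_i]$ and $[m_i]$;
- a similar strip between the paths $[m_i]$ and $[y_i]$.

All nondegenerate triangles in this list belong to the complex. By Cauchy–Schwarz,
$$(\omega-Df)(x,y)^2\le C\,\mathbb E\sum_{\text{first three}}(d_1\omega)^2+C\ell\,\mathbb E\sum_{\text{strips}}(d_1\omega)^2 .$$

Sum over edges, and consider the expected multiplicity of a fixed nondegenerate triangle $t$. As $(x,y,[m])$ it has multiplicity $O(1/K)$. As $(x,[x],[m])$ or $(y,[y],[m])$ it has multiplicity $O(K\cdot K^{-2})$.

If $t$ occurs at level $i$ of a strip, then $x_i$ is within $C\delta$ of $t$. For $i\le\ell/2$, given $o$, this confines $x$ to a ball of radius $2C\delta$. For $i>\ell/2$, given any of the $O(K\delta^{-d})$ vertices $x$, it confines $o$ to such a ball. In both cases the expected number of such $x$ is $O(K)$.

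Each $x$ has $O(K)$ edges, and the vertices of $t$ are all chosen with probability $O(K^{-3})$. So the total multiplicity of $t$ in strips is $O(\ell/K)$. We obtain
$$\sum_e(\omega-Df)^2\le C\ell^2K^{-1}\sum_t(d_1\omega)^2 .$$
Multiplying by $K/Z$ gives the claim. ∎

For a vertex function $\chi$, let $\bar\chi$ denote its average over the two ends of an edge.

**Lemma S3.** *Let $\omega_n\rightharpoonup\alpha$ on $B_1$, with $D\omega_n$ and $D^*\omega_n$ bounded. If $\chi\in C_c^\infty(B_{1/2})$ and $0\le\chi\le1$, then*
$$\limsup\Big|\langle\bar\chi\omega_n,\omega_n\rangle-\int\chi|\alpha|^2\Big|\le C\limsup\|\omega_n\|_{B_1}\cdot\limsup\|D\omega_n\|_{B_1}.$$

*Proof.* Write $\omega_n=Df_n+\rho_n$ by Lemma S2. On a ball slightly smaller than $B_{1/2}$ that contains $\operatorname{supp}\chi$,
$$\delta^{-d-2}\iint_{|q-q'|<\delta/2}|\tilde f_n(q)-\tilde f_n(q')|^2\le C .$$
In dimension $d\ge2$, a sequence with this bound is precompact in $L^2$ modulo constants [Po, Theorems 1.1 and 1.2]. So we may assume that $f_n\to f$ strongly. By Lemma S1, $f\in H^1$ and $\rho_n\rightharpoonup\alpha-\mathsf df$.

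The product rule $D(\chi f_n)=\bar\chi Df_n+\bar f_nD\chi$ gives
$$\langle\bar\chi\omega_n,Df_n\rangle=\langle D^*\omega_n,\chi f_n\rangle-\langle\omega_n,\bar f_nD\chi\rangle\longrightarrow\int\chi\langle\alpha,\mathsf df\rangle,$$
because each pairing has one strongly convergent factor. The remaining terms are $\langle\bar\chi\omega_n,\rho_n\rangle$ and $\int\chi\langle\alpha,\alpha-\mathsf df\rangle$. Both obey the stated bound, since $\|\rho_n\|\le C\|D\omega_n\|$. ∎

### B.3 Compactness and correctors

Put $\sigma=\sqrt{\log n/K}$.

**Proposition S4.**

*(a) If $\|\omega_n\|^2+\mathcal E_n(\omega_n)$ is bounded, then a subsequence converges strongly to some $\alpha\in H^1$, and $\mathcal E(\alpha)\le\liminf\mathcal E_n(\omega_n)$ along it.*

*(b) For each smooth field $\varphi$, almost surely there are 0-cochains $f_n$ with $\|Df_n\|\le C(\sigma+\delta)$ and $\mathcal E_n(R\varphi+Df_n)\to\mathcal E(\varphi)$.*

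We use (b) only for countably many $\varphi$.

*Proof.* (a) Take a weak limit $\alpha$. Lemma S1 gives the energy inequality, and Gaffney's inequality gives $\alpha\in H^1$.

Cover $\mathcal M$ by balls of radius $r/2$ whose doubles have bounded overlap, and take a subordinate partition of unity. Pass to a subsequence along which all local norms converge. Rescaling multiplies $D$ by $r$, so summing Lemma S3 gives $\limsup|\,\|\omega_n\|^2-\|\alpha\|^2|\le Cr$. Now let $r\to0$.

(b) Define the antisymmetric kernels
$$J(x,y)=w_{xy}R\varphi(x,y),\qquad\bar J(x,y)=n\Big(\int w_{xyz}\,dz\Big)R\varphi(x,y),$$
the second for all $x,y\in\mathcal M$. Both are $O(1/(nK\delta))$.

In normal coordinates at $x$, distances and volumes at scale $\delta$ are Euclidean up to relative errors $O(\delta^2)$. Also
$$R\varphi(x,\exp_x\delta u)=\delta\varphi(u)+\tfrac12\delta^2\nabla_u\varphi(u)+O(\delta^3).$$
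The first term is odd in $u$. Therefore $n^2\int\bar J(x,y)\,dy=\operatorname{div}\varphi(x)+o(1)$, uniformly in $x$.

Partition $\mathcal M$ into cells $c$ of diameter at most $\delta/20$ and volume $\asymp\delta^d$. Apply Bernstein's inequality successively to the sums over $z$, $y$ and $x$. This gives, uniformly,
$$\sum_yJ(x,y)=O\Big(\frac{\sigma+\delta}{n\delta}\Big),\qquad\Gamma_{cc'}:=\sum_{x\in c,\,y\in c'}J-n^2\int_c\int_{c'}\bar J=O\Big(\frac{\sigma K}{n\delta}\Big).$$

Let $|c|$ be the number of sample points in $c$. For $x\in c$ put
$$b(x)=-\frac{n^2}{\delta w_x|c|}\int_c\int_{\mathcal M}\bar J .$$
Since $w_x\sim m_0/(n\delta^2)$ and $|c|\sim n\operatorname{vol}c$, we have $b\to\mathsf d^\dagger\varphi$ strongly.

Let $\psi$ be a 0-cochain with unweighted cell means $\psi_c$. By antisymmetry of $\Gamma$,
$$\delta\,\langle b-D^*R\varphi,\psi\rangle=\sum_c\sum_{x\in c}(\psi(x)-\psi_c)\sum_yJ(x,y)+\tfrac12\sum_{c,c'}(\psi_c-\psi_{c'})\Gamma_{cc'} .$$
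Only cells within distance $\delta$ of each other contribute, and we write $c\sim c'$ for such pairs. They are joined by chains of touching cells of bounded length. Any two points in the same or in touching cells form an edge. Hence
$$\sum_c\sum_{x\in c}(\psi(x)-\psi_c)^2+K\sum_{c\sim c'}(\psi_c-\psi_{c'})^2\le\frac CK\sum_e(d_0\psi)^2\le Cn\delta^4\|D\psi\|^2 .$$

Cauchy–Schwarz now gives $|\langle b-D^*R\varphi,\psi\rangle|\le C(\sigma+\delta)\|D\psi\|$. Thus $b-D^*R\varphi=D^*Df_n$ for some $f_n$ with $\|Df_n\|\le C(\sigma+\delta)$. Finally, $D^*(R\varphi+Df_n)=b$ and $D(R\varphi+Df_n)=R\mathsf d\varphi$, so the energies converge. ∎

## C Proofs for independently labeled edges

For a 1-cochain $\omega$, let $M(z,r)$ and $Q(z,r)$ be the contributions to $\|\omega\|^2$ and $\mathcal E_n(\omega)$ from the simplices in the ball $B(z,r)$.

**Lemma S5 (Decay).** *For each $0<\gamma<d$ there is a geometric sequence of radii $r_j\in[4\delta,1]$, with ratio independent of $n$, such that for large $n$ and all $z$ and $\omega$,*
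$$M(z,4\delta)\le C\delta^\gamma\Big(\|\omega\|^2+\sum_jr_j^{2-\gamma}Q(z,r_j)\Big).$$

*Proof.* We claim that there is $C_0$ with the following property. For each $\vartheta<1/8$ there is $G\ge4$ such that
$$M(z,\vartheta r)\le C_0\vartheta^dM(z,r)+Gr^2Q(z,r)\quad\text{whenever }n\ge G\text{ and }G\delta\le r\le1/G .$$

Suppose this fails for every $G$. Rescale the offending balls to $B_1$, and normalize the cochains to have norm 1 there. Their rescaled energies tend to 0. By Lemma S1, a weak limit $\alpha$ is closed and coclosed for the Euclidean metric. Its components are therefore harmonic, and $|\alpha|\le C$ on $B_{1/2}$.

Apply Lemma S3 with $1_{B_\vartheta}\le\chi\le1_{B_{2\vartheta}}$. The limiting mass in $B_\vartheta$ is at most $C'\vartheta^d$, where $C'$ is independent of $\vartheta$. This is a contradiction if $C_0>C'$.

Now choose $\vartheta$ with $C_0\vartheta^d\le\vartheta^\gamma$, and iterate the claim over the radii $r_j=G\delta\vartheta^{-j}\le1/G$. ∎

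**Lemma S6 (Stars).** *Let $s(x)=\sum_yw_{xy}\omega(x,y)^2$. Then*
$$s(x)\le w_x(d_0^*\omega)(x)^2+C\sum_{t\ni x}w_t(d_1\omega)(t)^2+\frac CKM(x,2\delta).$$

*Proof.* The weighted mean of $\omega(x,\cdot)$ is $-d_0^*\omega(x)$. Hence $s(x)$ exceeds the first term by at most $CZ^{-1}\sum_{y,y'}(\omega(x,y)-\omega(x,y'))^2$, summed over neighbors of $x$.

Join $y$ to $y'$ in the link of $x$ by a path $y,z,z',y'$. Here $z\ne x$ is uniform among the sample points within $\delta/20$ of $x+(y-x)/4$. The point $z'$ is chosen independently in the same way from $y'$. Summed over $y$ and $y'$, each link edge has expected multiplicity $O(1)$.

It remains to use $\omega(x,y)-\omega(x,z)=d_1\omega(x,y,z)-\omega(y,z)$ on each link edge $yz$. ∎

### C.1 Proof of Theorem 3

The entries of $H$ are $O(1/K)$, and they vanish unless the two edges share a vertex. So $w_e(H\omega)_e^2\le C(s(x)+s(y))/K$ for $e=xy$. Lemmas S5 and S6 give
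$$w_e(H\omega)_e^2\le\frac{C\delta^2}KQ(x,4\delta)+\frac{C\delta^\gamma}{K^2}\Big(\|\omega\|^2+\sum_jr_j^{2-\gamma}Q(x,r_j)\Big).\tag{S3}$$
Use $Q\le\delta^{-2}\|\omega\|_L^2$ and $N\asymp K^2\delta^{-d}$. For $\gamma\ne2$ we obtain
$$\eta\le C\Big(\frac1K+\frac{\delta^{\min(\gamma-2,0)}}{K^2}+\frac{\delta^{\gamma-d}}{pN}\Big).$$
Take $\gamma$ close to $d$. The middle term is then $O(1/K)$, using $K\ge n^c$ when $d=2$. Since $\delta^{-1}\le n^{1/d}$, the last term is $o(n^{-c_1/2})$. ∎

### C.2 Proof of Corollary 5

By A.2, $\|\hat\omega-y\|=\|(I-P)g\|+o_{\mathbb P}(\|g\|)$. Since $p+(1-p)\lambda\asymp p+\lambda$ on $[0,\Lambda]$, we have $\|g\|\asymp\|L(p+L)^{-1}R\zeta\|$. Proposition S4(b) with $\varphi=\zeta$ bounds this by $C(\sigma+\delta+\delta/\sqrt p)$. This proves the rate and sufficiency.

Conversely, suppose consistency holds along a subsequence with $p\le C\delta^2$. Then $p\to0$, so $\|g\|\to0$. Hence $v=p(p+L)^{-1}R\zeta$ converges to $\zeta$, and
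$$\mathcal E_n(v)=p\delta^{-2}\langle R\zeta-v,v\rangle\to0 .$$
By Proposition S4(a), $\zeta$ is harmonic, a contradiction. ∎

## D Proof of Theorem 4

Let $V_x$ be the Voronoi cell of $x$ in $\mathcal M$. By Chernoff's bound, $V_x\subset B(x,Ch)$, and balls of radius $O(h)$ contain $O(\log n)$ sample points. In particular $n\operatorname{vol}V_x\le C\log n$.

### D.1 Part (a)

**Lemma S7.** *If $|S|=o(N\delta^2)$ and $|y_e|\le C\delta$ on $S$, then every solution of (1) satisfies $\liminf\|\hat\omega-R\zeta\|\ge\operatorname{dist}(\zeta,\ker\Delta_1)$.*

*Proof.* Comparison with $Py$ gives $\mathcal E_n(\hat\omega)\le\Lambda\delta^{-2}\|Py\|^2\le C|S|/(N\delta^2)\to0$. By Proposition S4(a), every bounded subsequence has a further subsequence converging to a harmonic field. ∎

We have $|S|\le Ck/\delta$ and $N\delta^2\asymp k_*/\delta$, which settles the case $k/k_*\to0$.

A step that starts at $x$ ends within $O(h)$ of $\Phi_\delta(x)$. So there are only $O(n\log n)$ usable edges. This is $o(N\delta^2)$ if $\mu<1/(d+2)$. ∎

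### D.2 Part (b)

Put $t_n=k/k_*\to\infty$. In this range, $1/K$, $h/\delta$ and $K\delta^2$ are all polynomially small, and $\delta^2\le h$.

**Step 1: label probabilities.** By Gronwall's inequality, the speed along a retained trajectory stays comparable to its initial value, which is at least $1/\log n$. The acceleration is at most a constant times the speed. Thus, on time intervals of a small fixed length,
$$|\Phi_s(o)-\Phi_{s'}(o)|\ge c|s-s'|/\log n .$$
It follows that a trajectory visits each vertex $O(1)$ times. It also has $O((r/\delta)\log n)$ recorded positions in any ball of radius $r\ge\delta$.

Let $\nu_e$ be the expected total number of steps on $e$. Each position has bounded density, so
$$\sum_{e\ni x}\nu_e\le C\frac k\delta\operatorname{vol}V_x=Ct_nK\delta^2\,n\operatorname{vol}V_x.\tag{S4}$$
In particular $\max_e\nu_e\le Ck\log n/(n\delta)\to0$. Hence $p_e\asymp p_e/(1-p_e)\asymp\nu_e$. Define
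$$\mathcal P_n(f)=\frac1{t_n\delta^2}\sum_e\nu_ew_ef_e^2 .$$
After division by $\delta^2$, the objective in (2) is $\mathcal E_n(\omega)$ plus a term comparable to $t_n\mathcal P_n(\omega-y)$.

**Step 2: the fidelity term.** The quantity $\mathcal P_n(f)$ is comparable to the mean of $(f_e/\delta)^2$ over a random step $e$. For smooth $\varphi$, a step from the position $q$ has
$$R\varphi(e)=\delta\langle\varphi,\zeta\rangle(q)+O(h).\tag{S5}$$
The density of $q$ is bounded below outside a set of volume $o(1)$. Therefore $\liminf\mathcal P_n(R\varphi)\ge c\int\langle\varphi,\zeta\rangle^2$.

To extend this to rough cochains, average the identity $f(x,y)=d_1f(x,y,z)+f(x,z)-f(y,z)$ over the triangles containing $e=xy$. This gives
$$w_ef_e^2\le C\sum_{t\supset e}w_t(d_1f)^2+\frac CK\big(s(x)+s(y)\big).$$
Now apply (S4) and Lemma S6. The sum of $n\operatorname{vol}V_x$ over any ball of radius $2\delta$ is $O(K)$, so
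$$\mathcal P_n(f)\le C\big(\|f\|^2+\log n\,\|d_0^*f\|^2+K\log n\,\|d_1f\|^2\big).\tag{S6}$$

Suppose $\omega_n\to\alpha$ with bounded energy. We have $\|d_1R\varphi\|=O(\delta)$, and Proposition S4(b) gives $\|d_0^*R\varphi\|=O(\sigma+\delta)$. So (S6) yields $\limsup\mathcal P_n(\omega_n-R\varphi)\le C\|\alpha-\varphi\|^2$. Letting $\varphi\to\alpha$ in $L^2$, we conclude that
$$\liminf\mathcal P_n(\omega_n-R\psi)\ge c\int\langle\alpha-\psi,\zeta\rangle^2\quad\text{for smooth }\psi.\tag{S7}$$

**Step 3: coercivity.** For large $n$ and all $\omega$,
$$\|\omega\|^2\le C\big(\mathcal E_n(\omega)+\mathcal P_n(\omega)\big).\tag{S8}$$
Otherwise Proposition S4(a) and (S7) would produce a harmonic field of norm 1 that is everywhere orthogonal to $\zeta$, contrary to Assumption 2.

The same argument with Rellich's theorem shows that $\mathcal E$ is coercive on $\{v\in H^1:v\perp\zeta\}$. Hence $u_\zeta$ exists and is unique.

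**Step 4: convergence of $\bar\omega$.** Let $\varphi$ be smooth with $\varphi-\zeta\perp\zeta$ pointwise, and take $f_n$ from Proposition S4(b). By (S5), $R\varphi-y=O(h)$ on usable edges. Since $d_1Df_n=0$ and $\delta\le\sigma$, (S6) gives $\mathcal P_n(Df_n)\le C\sigma^2\log n$. Thus
$$t_n\mathcal P_n(R\varphi+Df_n-y)\le Ct_n\Big(\frac{h^2}{\delta^2}+\frac{\log^2n}K\Big)\le\frac{Ct_n\log^2n}{K^{2/d}}\to0 .$$
The minimum of the rescaled objective is therefore at most $\mathcal E(\varphi)+o(1)$.

Such fields $\varphi$ approximate $u_\zeta$ in $H^1$. To see this, first truncate the length of $u_\zeta-\zeta$. Next cut it off near the zeros of $\zeta$, which have zero $H^1$-capacity because $d\ge2$. Finally mollify and project onto $\zeta^\perp$. So the minimum is at most $\mathcal E(u_\zeta)+o(1)$.

It follows that $\limsup\mathcal E_n(\bar\omega)\le\mathcal E(u_\zeta)$ and $\mathcal P_n(\bar\omega-R\zeta)\to0$. By (S8), $\bar\omega$ is bounded. By Proposition S4(a) and (S7), every subsequence has a strong limit point that satisfies the constraint and has energy at most $\mathcal E(u_\zeta)$. Hence $\bar\omega\to u_\zeta$.

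The bound on the objective also gives $\|g\|_\Pi^2\le C\delta^2$.

**Step 5: the leverage of a trajectory.** Fix $\gamma<\min(d,3)$, and sum (S3) over the $O(1/\delta)$ steps of one trajectory. By Step 1, the terms $Q(x,r)$ sum to at most $C(r/\delta)\log n\,\mathcal E_n(\omega)$. Since $\sum_jr_j^{3-\gamma}\le C$,
$$\sum_{e\in S_i}w_e(H\omega)_e^2\le C\log n\Big(\frac1K+\frac{\delta^{\gamma-3}}{K^2}\Big)\,\delta^2\big(\mathcal E_n(\omega)+\|\omega\|^2\big).$$
By (S8), $\delta^2(\mathcal E_n(\omega)+\|\omega\|^2)\le C\|\omega\|_A^2$.

For $d\ge3$, take $\gamma$ close to 3. For $d=2$, take $\gamma$ close to 2 and note that $\delta^{-1}K^{-2}=n^{5\mu-2}$, with $\mu<2/5$. In both cases $\eta$ is polynomially small.

Theorem 1 now gives $\mathbb P(\Omega)\to1$ and $\mathbb E[1_\Omega\|\hat\omega-\omega^\sharp\|^2]\le C\eta$. Also $\mathbb E\|\omega^\sharp-\bar\omega\|^2\le\|g\|_\Pi^2\to0$. Together with Step 4, this proves $\hat\omega\to u_\zeta$ in probability. ∎

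### D.3 Part (c)

Count the extra edges in $\nu_e$ and include them in the batches. Then (S4) holds with $1+n\operatorname{vol}V_x$ in place of $n\operatorname{vol}V_x$. The rest of Step 1, the bound (S6), and Step 5 are unchanged.

By (S2), the mean of $(R\varphi/\delta)^2$ over the edges at $x$ is at least $c|\varphi(x)|^2-o(1)$. So (S7) holds with $c\int|\alpha-\psi|^2$ on the right.

Step 4 with $\varphi=\zeta$ shows that $\bar\omega$ has bounded energy and that $\mathcal P_n(\bar\omega-R\zeta)\to0$. The strengthened (S7) forces $\bar\omega\to\zeta$, and Step 5 gives $\hat\omega\to\zeta$ in probability. ∎
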